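# Linear Quadratic Graphon Field Games on Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic graphon field game (LQ-GFG), $N$ agents with noiseless scalar dynamics occupy the nodes of a weighted undirected graph. Gao, Foguen Tchuendom and Caines obtained $\varepsilon$-Nash equilibria from a known finite-rank limit graphon, with $\varepsilon$ of the order of a row-wise distance between graph and graphon. This paper constructs one linear strategy with memory, common to all agents, which uses only the agent's own state and its exactly observed local field. First, for bounded initial states, this strategy is shown to be $O(N^{-2})$-Nash on every loopless graph with weights in $[-1,1]$ and on every finite horizon. No graph limit or solvability assumption is needed, and larger weights are covered under a spectral condition. The bound holds both when the other agents react to a deviation and when their controls are frozen. Second, for all but at most four values of the coupling coefficient, no strategies with this information meet both requirements with a smaller order. The upper bound extends to random initial conditions with bounded second moments.

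## 1 Introduction

An agent in a large communication, social or financial network usually feels the aggregate effect of its neighbours without knowing the network. It is therefore natural to ask how close to a Nash equilibrium such agents can come in a single play of a dynamic game.

Graphon methods approximate equilibria by solving a game on a known limit of the network [3]. For LQ-GFGs, Gao, Foguen Tchuendom and Caines [7, Theorems 2 and 3] give the Nash error $O(E_N)$ for deterministic initial states and $O(E_N+N^{-1/2})$ for independent Gaussian ones. Here $E_N$ is the row-wise distance (1) between the graph and its limit. They assume that the limit has finite rank and that a Riccati equation is solvable at each of its nonzero eigenvalues. Each agent must know the graphon, its own label, and global statistics of the initial state. The distance $E_N$ need not tend to zero along a convergent sequence of unweighted graphs.

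Related work treats nodal populations [6], stochastic dynamics with sampled weights [1], nonlinear models [10], common noise [18] and risk-sensitive costs [4]. The strategies there are also computed from a known graphon. Games on sparser networks are studied in [5, 13]. For uniform mean field coupling, decentralized $O(1/N)$-Nash equilibria are constructed in [8], in a model that includes noise. The work [9] lets agents recover an unknown initial mean field from their own trajectories, again under uniform coupling. Distributed equilibrium computation over networks is developed in [14], with agents that follow the prescribed updates.

In the current work the game of [7] is kept, and the graphon is removed from the strategies. The results are as follows.

1. One strategy is $O(N^{-2})$-Nash, for bounded initial states, simultaneously on all loopless graphs with weights in $[-1,1]$. For larger weights the same rate holds for large $N$ under the assumptions of [7], without finite rank and without $E_N\to0$ (Theorem 2). Both statements follow from an estimate that also covers sparse graphs (Theorem 1).
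2. The error is measured against both closed-loop and open-loop deviations. In this sense the order $N^{-2}$ is optimal among all strategies that use only local observations, including nonlinear and label-dependent ones, except possibly for four values of the coupling coefficient (Theorem 3).
3. The rate $O(N^{-2})$ persists for arbitrarily dependent random initial states with bounded second moments (Theorem 4).

The agents first compute an equilibrium by making small movements that their neighbours observe. Small movements are cheap to falsify, and this is the main difficulty. We resolve it with a final audit, in which the agents repeat the computation at high gain on their optimality residuals. The audit is almost free if everyone was honest. If one agent was not, the audit delivers to that agent's own field an amplified copy of the distortion it caused.

Several ingredients are classical. Signalling through controls at negligible cost goes back to [2, 15], and the iteration is Landweber's [11]. Detecting and punishing deviations is familiar in differential games [17] and in distributed mechanism design [16]. The lower bound adapts the envelope argument of mechanism design [12].

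### Notation

The norm and inner product of $L^2=L^2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. On $H^1=H^1(0,T)$ we use $\|x\|_1^2=x(0)^2+\|\dot x\|^2$, and $H=\{x\in H^1:x(0)=0\}$. For vectors of functions, squared norms are summed over components. The Euclidean norm is $|\cdot|$. Matrices act on the agent index and operators act on the time variable, so the two commute. The letter $C$ denotes constants depending only on $\alpha,\beta,\eta,r,T$, the weight bound $c$, and the set $\Lambda$ and number $L$ introduced in Section 3.2.

## 2 Graphs and Graphons

A weighted undirected graph without loops is given by a symmetric $N\times N$ matrix $W=[w_{ij}]$ with $w_{ii}=0$, where $N\ge2$. Let $W_{-i}$ be $W$ with row and column $i$ deleted, and put
$$w_i=(w_{ij})_{j\ne i},\qquad \kappa_i=|w_i|^2 .$$
The dense scaling of [7] is $W=A_N/N$, where $A_N=[a_{ij}]$ and $|a_{ij}|\le c$. In that case $\kappa_i\le c^2/N$.

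A graphon $\mathbf A$ is a bounded symmetric measurable kernel on $[0,1]^2$, viewed as a compact self-adjoint operator on $L^2[0,1]$. Divide $[0,1]$ into equal intervals $P_1,\dots,P_N$, and let $\mathbf A^N$ equal $a_{ij}$ on $P_i\times P_j$. The error parameter of [7] is
$$E_N=\max_i N\,\|(\mathbf A-\mathbf A^N)\mathbf 1_{P_i}\|_{L^2[0,1]}. \tag{1}$$

## 3 Deterministic Games on Unknown Graphs

### 3.1 Finite Population Problems with Local Information

Agent $i$ chooses $u^i\in\mathcal U=L^2$. Its state and its local field satisfy
$$\dot x^i=\alpha x^i+\beta u^i+\eta z^i,\qquad z^i=\sum_j w_{ij}x^j,\qquad x^i(0)=x_0^i. \tag{2}$$
Its cost is $J^i=\frac12\|x^i-z^i\|^2+\frac r2\|u^i\|^2$, with $r>0$. We assume $\beta\neq0$, since otherwise $u=0$ is an exact equilibrium. With $b=\beta^2/r$, we have $J^i=F(x^i,z^i)$, where
$$F(x,z)=\tfrac12\|x-z\|^2+\tfrac1{2b}\|\dot x-\alpha x-\eta z\|^2. \tag{3}$$
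On $H$, the quantity $F(\xi,0)$ is bounded above and below by positive multiples of $\|\xi\|_1^2$.

**Definition 1.** A *local strategy* for agent $i$ determines $u^i(t)$ from $(x^i(s),z^i(s))_{s\le t}$. The rule may depend on $i$, $N$ and the model parameters, but not on $W$ or on the other initial states. A profile of local strategies is *admissible* for a class of graphs if the following holds for every graph in the class and every $x_0$. The closed-loop system has a unique solution with controls in $\mathcal U$, and this remains true when one agent replaces its strategy by any element of $\mathcal U$.

**Definition 2.** The *closed-loop regret* $R^i_{\rm cl}$ is the supremum of the cost reductions that agent $i$ obtains by switching to some $v\in\mathcal U$ while the others keep their strategies. The *open-loop regret* $R^i_{\rm ol}$ is defined in the same way, with the others keeping the control functions they used before the deviation. Put $R^i=\max\{R^i_{\rm cl},R^i_{\rm ol}\}$. The profile is *$\varepsilon$-Nash* if $R^i\le\varepsilon$ for all $i$.

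This implies the $\varepsilon$-Nash property of [7] under either reading of a unilateral deviation. The deviating agent may choose $v$ with full knowledge of $W$ and $x_0$. A bound on $R^i_{\rm cl}$ limits the gain from misleading the others. A bound on $R^i_{\rm ol}$ shows that the trajectories remain nearly optimal when all threats are removed.

### 3.2 Solutions to the Field Equations

#### Best Response

Let $e(t)=\exp(\alpha t)$ and $(Vv)(t)=\int_0^t e(t-s)v(s)\,ds$, and let $V^*$ be the adjoint of $V$ in $L^2$. Define
$$B=I-\eta V,\qquad \Gamma=(I+bVV^*)^{-1},\qquad G=I-\Gamma B,\qquad \varphi=\Gamma e. \tag{4}$$

**Proposition 1** (Appendix A.1). *The operator $G$ is bounded from $L^2$ to $H$, and $\varphi\in H^1$ with $\varphi(0)=1$. For $x\in H^1$ and $z\in L^2$,*
$$F(x,z)=\tfrac12\langle\omega,\Gamma\omega\rangle+F(\rho,0),\qquad \omega=Bz-x(0)e,\quad \rho=x-x(0)\varphi-Gz. \tag{5}$$
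*If $\rho=0$, then $\dot x=\alpha x+\eta z-bp$ with $p=V^*(x-z)$.*

Thus $x(0)\varphi+Gz$ is the best response to a fixed field $z$. We call $\rho$ the *residual* of $(x,z)$.

#### Consistency Condition

Let $\Sigma$ be the set of real $\lambda$ for which $I-\lambda G$ is not invertible on $H$.

**Proposition 2** (Appendix A.1). *The set $\Sigma$ is closed and contained in $(1,\infty)$. Moreover, $\lambda\notin\Sigma$ whenever the equations*
$$-\dot\pi=2\alpha\pi-b\pi^2+1,\qquad -\dot\Pi=[2(\alpha-b\pi)+\eta\lambda]\Pi+b\lambda\Pi^2+1-\eta\pi, \tag{6}$$
*with $\pi(T)=\Pi(T)=0$, have a solution on $[0,T]$.*

Solvability of (6) at the nonzero eigenvalues of $\mathbf A$ is Assumption 3 of [7]. Now fix a compact set $\Lambda\subset\mathbb R\setminus\Sigma$.

**Assumption 1.** The eigenvalues of $W$ and of every $W_{-i}$ lie in $\Lambda$.

By Proposition 2, this holds with $\Lambda=[-1,1]$ whenever $\|W\|_{\rm op}\le1$.

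Choose $L\ge2$ that bounds the norms of $I-\lambda G$ and its inverse on $H$ for all $\lambda\in\Lambda$. Write $\mathbb L_M=I-MG$ for $M=W$ or $M=W_{-i}$. Diagonalizing $M$ shows that $\mathbb L_M$ and $\mathbb L_M^{-1}$ have norm at most $L$. Hence the consistency equation has a unique solution:
$$x^*=x_0\varphi+WGx^*,\qquad\text{that is,}\qquad x^*=x_0\varphi+\mathbb L_W^{-1}(Wx_0\,G\varphi). \tag{7}$$
Put $z^*=Wx^*$ and $J_i^*=F(x^{*i},z^{*i})$. Then $\|x^*\|_1\le C|x_0|$.

### 3.3 $\varepsilon$-Nash Property

For an integer $n\ge1$, set
$$\vartheta=1-L^{-4},\qquad q=\vartheta^{n/5},\qquad h=\frac{Tq^2}{4},\qquad \ell=\frac{h}{4n+2}. \tag{8}$$
We specify the strategy through the path an agent follows. A prescribed velocity $\mathsf v^j$ is produced by the control $u^j=(\mathsf v^j-\alpha x^j-\eta z^j)/\beta$.

A *session with gain $g$* is a time interval of length $h$, divided into $2n+1$ slots of length $2\ell$. Let $\sigma=g\sqrt{\ell/T}$. In the slot $[t_0,t_0+2\ell]$, agent $j$ *sends* $m\in H$ and *receives* $\hat m\in H$ according to
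$$x^j(t)=x^j(t_0)+\sigma\,m\Big(T-\frac T\ell|t-t_0-\ell|\Big),\qquad \hat m(s)=\frac{z^j(t_0+\ell s/T)-z^j(t_0)}{\sigma}. \tag{9}$$
The agent ends each slot where it began.

Let $G^\dagger$ be the adjoint of $G$ in $H$. Given an *input* $f^j\in H$, agent $j$ starts from $y^j_0=0$. For $k=0,\dots,n-1$ it sends $y_k^j$ and then $\zeta_k^j$, receiving $\hat y_k^j$ and $\hat\zeta_k^j$, where
$$\zeta_k^j=f^j-y_k^j+G\hat y_k^j,\qquad y_{k+1}^j=y_k^j+L^{-2}\big(\zeta_k^j-G^\dagger\hat\zeta_k^j\big). \tag{10}$$
In the last slot it sends its *output* $y_n^j$.

**Strategy 1.** Let $\gamma=1-2h/T$ and $\tau(s)=h+\gamma s$, so that $\tau$ maps $[0,T]$ onto $[h,T-h]$. Every agent $j$ acts as follows.

1. *Planning.* On $[0,h]$, run a session with gain $q$ and input $z^j(0)G\varphi$. Let $X^j$ be the sum of $x_0^j\varphi$ and the output.
2. *Execution.* On $[h,T-h]$, follow $x^j(\tau(s))=X^j(s)$.
3. *Audit.* On $[T-h,T]$, run a session with gain $q^{-4}$ and input $\varrho^j=X^j-x_0^j\varphi-G(z^j\circ\tau)$.

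This strategy is linear and local, and it depends only on $\alpha,\beta,\eta,r,T,L,n$. On each slot, and on $[h,T-h]$, the path of a complying agent is fixed at the start of that interval. The state of a deviating agent solves a scalar linear equation driven by these paths. Induction over the intervals shows that the profile is admissible.

**Theorem 1** (Appendix A.2). *Under Assumption 1, for all $n\ge1$, $x_0\in\mathbb R^N$ and $i$, Strategy 1 satisfies*
$$R^i\le C\kappa_i^2J_i^*+Cn\vartheta^{n/5}|x_0|^2,\qquad \|x-x^*\|_1\le Cn\vartheta^{n/5}|x_0|. \tag{11}$$

In the remaining statements we take $n=\lceil 20\log N/\log(1/\vartheta)\rceil$, so that $n\vartheta^{n/5}\le CN^{-3}$. Each agent then sends $O(\log N)$ messages, each of which is an element of $H$.

**Theorem 2** (Appendix A.3). *Let $W=A_N/N$ with $a_{ii}=0$ and $|a_{ij}|\le c$. Suppose that one of the following holds:*

*(a) $c\le1$;*

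*(b) $\|\mathbf A^N-\mathbf A\|_{\rm op}\to0$ for a graphon $\mathbf A$ with no eigenvalue in $\Sigma$, and $N$ is sufficiently large.*

*Then, for every $x_0$ and every agent $i$, Strategy 1 satisfies*
$$R^i\le\frac{C}{N^2}\Big((x_0^i)^2+\frac1N\sum_j(x_0^j)^2\Big). \tag{12}$$
*In case (a), neither $C$ nor the strategy depends on the graph. In case (b), the strategy depends on $\mathbf A$ only through the number $L$.*

By Proposition 2, the hypotheses of [7, Theorem 2] imply (b).

**Remark 1.** In case (b), suppose the step functions of the initial states converge in $L^2[0,1]$. The step function of $x^*$ solves (7) with $\mathbf A^N$ in place of $W$, and $(I-\mathbf A^NG)^{-1}\to(I-\mathbf AG)^{-1}$ in norm. By (11), the trajectories of Strategy 1 therefore converge to the solution of the limit game of [7].

**Remark 2.** Strategy 1 needs memory and exact observation of $z^j$, which the strategies of [7] do not. When $\eta\ne0$, the field is determined by the agent's own state and control through (2). The gains and inverse slot lengths grow polynomially in $N$. Subgame perfection is not claimed.

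### 3.4 Optimality of the Rate

**Theorem 3** (Appendix B). *Fix $\alpha,\beta,r,T$, and consider the graphs $W=A_N/N$ with $a_{ii}=0$ and $0\le a_{ij}\le1$.*

*(i) For every $\eta$ outside a set of at most four nonzero values, there are $c_0>0$ and $N_0$ with the following property. For $N\ge N_0$, every admissible profile of local strategies has*
$$\max_iR^i\ge c_0N^{-2}$$
*on some such graph, for some $x_0\in\{0,1\}^N$.*

*(ii) For every $\eta\ne0$, the same conclusion holds if all agents use the same strategy and $N$ is divisible by four.*

**Remark 3.** The bound stated in [7, Theorem 2] vanishes when $E_N=0$. Its proof treats an agent's field as unaffected by that agent's deviation, which is exact for $\eta=0$. For $\eta\ne0$, Appendix B.3 gives graphs with $E_N=0$ on which the strategy of [7] has regret at least a constant times $N^{-2}$. A term of at least this order must therefore be added to that bound.

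## 4 Random Initial Conditions

Strategy 1 does not use the distribution of the initial state, and (12) holds for every realization. Taking expectations proves the following result.

**Theorem 4.** *Assume the hypotheses of Theorem 2. Let $x_0$ be any random vector with $\mathbb E(x_0^j)^2\le M_2$ for all $j$. Under Strategy 1, no agent can lower its expected cost by more than $CM_2N^{-2}$ through a closed-loop or open-loop deviation. This holds even if the deviating control is a measurable function of the whole vector $x_0$.*

For the independent Gaussian states of [7, Theorem 3], the error $O(E_N+N^{-1/2})$ is thus replaced by $O(N^{-2})$.

## 5 Examples

### 5.1 Dense Graphs

For $\mathbf A\equiv\frac12$, every unweighted graph has $E_N=\frac12$. The estimates of [7] therefore do not tend to zero on Erdős–Rényi graphs with edge probability $\frac12$. For the graphon $\frac12\cos\pi(x-y)+\frac12$ simulated in [7], the zero diagonal alone forces $E_N\ge1/(2\sqrt N)$. In both cases Theorem 2(a) gives $O(N^{-2})$ for bounded initial states.

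### 5.2 Sparse Graphs

Take an unweighted graph with degrees $d_i\ge d\ge1$, and set $w_{ij}=(d_id_j)^{-1/2}$ on its edges. Then $\|W\|_{\rm op}\le1$ and $\kappa_i\le1/d$. Theorem 1 gives
$$R^i\le Cd^{-2}J_i^*+CN^{-3}|x_0|^2 .$$
Since $\sum_iJ_i^*\le C|x_0|^2$, the average regret is $O(d^{-2})$ for bounded initial states, however slowly $d$ grows with $N$.

## 6 Conclusions

In noiseless LQ-GFGs with weights in $[-1,1]$ and bounded initial states, observation of the local field can replace all knowledge of the graph, with Nash error $O(N^{-2})$. Questions left open include: (1) the effect of stochastic disturbances and observation noise; (2) the best rate under bounded gains or subgame perfection; (3) Theorem 3(i) at the exceptional values of $\eta$.

## Appendix A

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The identity $\Gamma=I-bVV^*\Gamma$ gives
$$G=V(\eta+bV^*\Gamma B),\qquad \varphi=e-bVV^*\Gamma e .$$
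The first claims follow because $V:L^2\to H$ is bounded.

Put $v=\dot x-\alpha x-\eta z$. Then $x-z=Vv-\omega$, so
$$F(x,z)=\tfrac12\|Vv-\omega\|^2+\tfrac1{2b}\|v\|^2 .$$
For fixed $z$ and $x(0)$, the minimum is attained at $v=bV^*\Gamma\omega$ and equals $\frac12\langle\omega,\Gamma\omega\rangle$. At the minimizer $x-z=-\Gamma\omega$. Hence $x=x(0)\varphi+Gz$ and $v=-bV^*(x-z)$ there. Expanding the quadratic $F(\cdot,z)$ about its minimizer gives (5). ∎

*Proof of Proposition 2.* The set $\Sigma$ is closed because invertibility is an open condition. Since $H$ embeds compactly in $L^2$, the operator $G$ is compact on $H$. Thus $\lambda\notin\Sigma$ as soon as $x=\lambda Gx$ has only the zero solution in $H$. By Proposition 1, any solution satisfies
$$\dot x=(\alpha+\eta\lambda)x-bp,\qquad -\dot p=\alpha p+(1-\lambda)x,\qquad x(0)=p(T)=0 .$$
Consequently
$$\frac{d}{dt}\big(\exp(-\eta\lambda t)\,xp\big)=-\exp(-\eta\lambda t)\big(bp^2+(1-\lambda)x^2\big).$$
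For $\lambda\le1$, integration over $[0,T]$ gives $p=0$, and then $x=0$.

If (6) is solvable, then $P=\pi-\lambda\Pi$ satisfies
$$-\dot P=(2\alpha+\eta\lambda)P-bP^2+1-\lambda,\qquad P(T)=0 .$$
It follows that $\frac{d}{dt}(p-Px)=(bP-\alpha)(p-Px)$, with terminal value zero. So $p=Px$, and the forward equation gives $x=0$. ∎

### A.2 Proof of Theorem 1

The proof uses Lemmas 1 and 2, which follow it. If $x_0=0$, all costs and regrets vanish. Otherwise we may assume $|x_0|=1$, because the strategy is linear and the costs are quadratic. Note that $\vartheta^n=q^5$, and that $nq$, $\kappa_i$ and $J_i^*$ are bounded by $C$.

#### 1) Estimate without deviations

By (7) and Lemma 1(a), the plans satisfy $\|X-x^*\|_1\le Cq^5$. Since $z\circ\tau=WX$, the audit input is $\varrho=\mathbb L_W(X-x^*)$, so $\|\varrho\|_1\le Cq^5$. By Lemma 1(a), the integral of $|\dot x|^2$ over the two sessions is at most
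$$Cnq^2+Cnq^{-8}q^{10}\le Cnq^2 .$$

By Proposition 1, $x^*$ and $p=V^*(x^*-z^*)$ satisfy
$$\dot x^*=(\alpha+\eta W)x^*-bp,\qquad -\dot p=\alpha p+(I-W)x^* .$$
Hence $|\dot x^*(t)|+|\ddot x^*(t)|\le C$ for all $t$. The integral of $|\dot x^*|^2$ over the sessions is therefore at most $Ch$.

During execution, $\dot x(\tau(s))=\gamma^{-1}\dot X(s)$ and $|\gamma^{-1}\dot x^*(s)-\dot x^*(\tau(s))|\le Ch$. Combining the three intervals gives
$$\|x-x^*\|_1\le Cnq,\qquad |J^i-J_i^*|\le Cnq. \tag{13}$$
It remains to show that every deviation of agent $i$ costs at least
$$J_i^*-C\kappa_i^2J_i^*-Cnq. \tag{14}$$

#### 2) Estimate for open-loop deviations

Suppose the deviation changes $x^i$ by $\xi\in H$, while the other controls are frozen. By (2), it changes $z^i$ by
$$(S_i\xi)(t)=\eta\int_0^t w_i^\top\exp\big((\alpha+\eta W_{-i})(t-s)\big)w_i\,\xi(s)\,ds,\qquad \|S_i\xi\|\le C\kappa_i\|\xi\|. \tag{15}$$
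With (13), this gives
$$\|z^i+S_i\xi-z^{*i}\|\le C\kappa_i\|x^i+\xi-x^{*i}\|_1+Cnq .$$
Lemma 2 now yields (14).

#### 3) Estimate for closed-loop deviations

In this step, $x^i$ and $z^i$ denote the trajectories after the deviation. We may assume that the deviation does not increase agent $i$'s cost, since otherwise (14) follows from (13). Then $\|u^i\|+\|x^i-z^i\|\le C$. Writing (2) as
$$\dot x^i=(\alpha+\eta)x^i+\beta u^i-\eta(x^i-z^i)$$
shows that
$$\|x^i\|_1+\|z^i\|\le C. \tag{16}$$

Let $M=W_{-i}$, and let $X$ and $\varrho$ be the plans and audit inputs of the other agents. A superscript $-i$ deletes component $i$ of a vector. Put
$$\tilde x=x^i\circ\tau,\qquad \tilde z=z^i\circ\tau=w_i^\top X .$$
The planning inputs are not affected by the deviation. Lemma 1(b) and (16) therefore give $\|X\|_1\le C/q$. Moreover,
$$\varrho=X-x_0^{-i}\varphi-G(MX+w_i\tilde x),\qquad\text{so}\qquad\|\varrho\|_1\le C/q .$$
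By (7), $x^{*,-i}=x_0^{-i}\varphi+G(Mx^{*,-i}+w_ix^{*i})$. Subtracting gives
$$\mathbb L_M(X-x^{*,-i})=\varrho+w_iG(\tilde x-x^{*i}),$$
and hence
$$\tilde z-z^{*i}=w_i^\top\mathbb L_M^{-1}\varrho+w_i^\top\mathbb L_M^{-1}\big(w_iG(\tilde x-x^{*i})\big). \tag{17}$$
The second term has norm at most $C\kappa_i\|\tilde x-x^{*i}\|$. The first term is controlled by the audit, as follows.

Let $Y$ be the vector of audit outputs of the other agents. By Lemma 1(b),
$$\|Y-\mathbb L_M^{-1}\varrho\|_1\le C(q^5q^{-1}+q^4)\le Cq^4 .$$
At the start $t_0$ of the last slot, those agents are at $X(T)$. By (9),
$$z^i(t_0+\ell s/T)=w_i^\top X(T)+\sigma\,w_i^\top Y(s),\qquad s\in[0,T],\quad \sigma=q^{-4}\sqrt{\ell/T}.$$
By (16), the left side has $L^2(ds)$ norm at most $C\sqrt{T/\ell}$. Also $|w_i^\top X(T)|\le C/q$ and $T/\ell=4(4n+2)q^{-2}$. Therefore
$$\|w_i^\top Y\|\le Cq^4\,T/\ell+Cq^3\sqrt{T/\ell}\le Cnq^2 .$$
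Substituting in (17), we obtain
$$\|\tilde z-z^{*i}\|\le C\kappa_i\|\tilde x-x^{*i}\|+Cnq^2. \tag{18}$$

Finally, agent $i$ pays at least its cost on $[h,T-h]$, which is
$$\gamma\Big(\tfrac12\|\tilde x-\tilde z\|^2+\tfrac1{2b}\|\gamma^{-1}\dot{\tilde x}-\alpha\tilde x-\eta\tilde z\|^2\Big)\ge F(\tilde x,\tilde z)-Ch .$$
Here we used $\|\tilde x\|_1+\|\tilde z\|\le C$, which follows from (16) and $\gamma\ge\frac12$.

Let $\bar x=\tilde x-x^i(h)+x_0^i$. Then $\bar x(0)=x_0^i$ and $\|\bar x-\tilde x\|_1\le\sqrt h\,\|\dot x^i\|\le Cq$. The cost is thus at least $F(\bar x,\tilde z)-Cq$. By (18), Lemma 2 applies to $(\bar x,\tilde z)$ with $k=C\kappa_i$ and $\delta=Cnq$. This gives (14) and completes the proof. ∎

#### Lemmas for Theorem 1

**Lemma 1.** *Consider a session with gain $g$, under Assumption 1.*

*(a) If all agents comply, with input vector $f$, then $\|y_n-\mathbb L_W^{-1}f\|_1\le C\vartheta^n\|f\|_1$. The integral of $|\dot x|^2$ over the session is at most $Cng^2\|f\|_1^2$.*

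*(b) Suppose agent $i$ follows an arbitrary path $x^i\in H^1$ and the others comply. Then their inputs $f$ and outputs $y_n$ satisfy*
$$\|y_n-\mathbb L_{W_{-i}}^{-1}f\|_1\le C\big(\vartheta^n\|f\|_1+\|\dot x^i\|/g\big).$$

*Proof.* In case (b) let $M=W_{-i}$. When the complying agents send the vector $m$, they receive $Mm+w_i\xi$, where
$$\xi(s)=\frac{x^i(t_0+\ell s/T)-x^i(t_0)}{\sigma},\qquad \|\xi\|_1^2=\frac{\ell}{T\sigma^2}\int_{t_0}^{t_0+\ell}(\dot x^i)^2dt\le\frac{\|\dot x^i\|^2}{g^2}.$$
In case (a) let $M=W$. The received vector is then exactly $Mm$.

Put $\Delta_k=y_k-\mathbb L_M^{-1}f$. Let $\xi_k$ and $\xi_k'$ be the disturbances in the two slots of step $k$, which are absent in case (a). Since $M$ is symmetric, $\mathbb L_M^\dagger=I-MG^\dagger$. So (10) reads
$$\zeta_k=-\mathbb L_M\Delta_k+w_iG\xi_k,$$
$$\Delta_{k+1}=(I-L^{-2}\mathbb L_M^\dagger\mathbb L_M)\Delta_k+L^{-2}\big(\mathbb L_M^\dagger(w_iG\xi_k)-w_iG^\dagger\xi_k'\big).$$
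We have $L^{-2}I\le\mathbb L_M^\dagger\mathbb L_M\le L^2I$, so the operator acting on $\Delta_k$ has norm at most $\vartheta$. Since $\|\Delta_0\|_1\le L\|f\|_1$, summing a geometric series gives both error bounds.

In case (a), it also follows that every message vector $m$ has $\|m\|_1\le C\|f\|_1$. By (9), its slot contributes $2g^2\|m\|_1^2$ to the integral of $|\dot x|^2$. There are $2n+1$ slots. ∎

**Lemma 2.** *Let $x\in H^1$ with $x(0)=x_0^i$, and let $z\in L^2$. If $\|z-z^{*i}\|\le k\|x-x^{*i}\|_1+\delta$ with $k,\delta\ge0$, then*
$$F(x,z)\ge J_i^*-Ck^2J_i^*-C\delta\sqrt{J_i^*}.$$

*Proof.* Let $K$ be the norm of $G:L^2\to H$. If $kK\ge\frac12$, the claim follows from $F\ge0$.

Otherwise, put $\zeta=z-z^{*i}$. The residual of $(x,z)$ is $\rho=x-x^{*i}-G\zeta$. The hypothesis gives $\|\zeta\|\le k\|\rho\|_1+\frac12\|\zeta\|+\delta$, so $\|\zeta\|\le2k\|\rho\|_1+2\delta$.

Let $\omega^*=Bz^{*i}-x_0^ie$. Since $0\le\Gamma\le I$, we have $\|\Gamma\omega^*\|^2\le\langle\omega^*,\Gamma\omega^*\rangle=2J_i^*$. By (5),
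$$F(x,z)\ge J_i^*+\langle\Gamma\omega^*,B\zeta\rangle+F(\rho,0)\ge J_i^*-C\sqrt{J_i^*}\,\big(k\|\rho\|_1+\delta\big)+C^{-1}\|\rho\|_1^2 .$$
Minimizing over $\|\rho\|_1$ proves the lemma. ∎

### A.3 Proof of Theorem 2

In case (a), $\|W\|_{\rm op}\le1$, so Assumption 1 holds with $\Lambda=[-1,1]$.

In case (b), the spectrum of $\mathbf A$ consists of its eigenvalues and $0$. It is compact and disjoint from the closed set $\Sigma$. Let $\Lambda$ be a compact neighbourhood of it that avoids $\Sigma$. The eigenvalues of $W$ are eigenvalues of $\mathbf A^N$. Setting row and column $i$ of $W$ to zero changes $W$ by $\sqrt{\kappa_i}\le c/\sqrt N$ in operator norm. By self-adjointness, all eigenvalues of $W$ and $W_{-i}$ lie within $\|\mathbf A^N-\mathbf A\|_{\rm op}+c/\sqrt N$ of the spectrum of $\mathbf A$. So Assumption 1 holds for large $N$.

In both cases, (5) and $\|z^{*i}\|\le\sqrt{\kappa_i}\,\|x^*\|$ give
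$$J_i^*\le C\big((x_0^i)^2+\kappa_i|x_0|^2\big).$$
Insert this, $\kappa_i\le c^2/N$ and $n\vartheta^{n/5}\le CN^{-3}$ into (11). ∎

## Appendix B

Let $\delta=\varepsilon_0/N$, where $0<\varepsilon_0\le1$ and $N\ge1/\varepsilon_0$ is large. Then $N^{-2}\le\delta\le N^{-1}$. Suppose all regrets on the instances below are at most $\delta^2$. We show that $1/N\le C\delta$, with $C$ independent of $\varepsilon_0$, $N$ and the profile. This is false for small $\varepsilon_0$, so Theorem 3 follows with $c_0=\varepsilon_0^2$.

Remainder terms are measured in $H^1$ for paths and in $L^2$ for gradients. Let $(\cdot,\cdot)_*$ be the inner product on $H$ with $(\xi,\xi)_*=2F(\xi,0)$. Let $F_z(x,z)$ be the $L^2$ gradient of $F$ in $z$. It is a bounded linear function of $(x,z)\in H^1\times L^2$. By (5), it equals $B^*\Gamma(Bz-x(0)e)$ when the residual vanishes.

Let $\rho^i$ be the residual of $(x^i,z^i)$. Every change $\xi\in H$ of $x^i$ can be produced by an open-loop deviation. By (5) and (15), the deviation $t\xi$ changes the cost by
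$$t\big[(\rho^i,\xi)_*+\langle F_z(x^i,z^i),S_i\xi\rangle\big]+t^2F(\xi,S_i\xi). \tag{19}$$
This is at least $-\delta^2$ for all real $t$. Hence
$$\big|(\rho^i,\xi)_*+\langle F_z(x^i,z^i),S_i\xi\rangle\big|\le C\delta\|\xi\|_1. \tag{20}$$
Taking $\xi=\rho^i$ gives
$$\|\rho^i\|_1\le C\delta+C\kappa_i\big(\|x^i\|_1+\|z^i\|\big). \tag{21}$$

### B.1 Proof of Theorem 3(i)

For $\theta\in[\frac12,1]$, consider the star with $a_{1j}=\theta$ for $j\ge2$, and let $x_0=(0,1,\dots,1)$. In terms of the trajectories on this star, define
$$y_\theta=\theta x^1,\qquad m_\theta=\frac1N\sum_{j\ge2}x^j .$$
Put $\nu=1-1/N$ and $Q=B^*\Gamma B$. The centre has $z^1=\theta m_\theta$ and $S_1=\nu\theta^2\eta V/N$. Each leaf has $z^j=y_\theta/N$ and $\kappa_j\le N^{-2}$. The leaves see only the product $\theta x^1$, so the centre can imitate another value of $\theta$.

#### 1) Expansion of the trajectories

We have $x^j=\varphi+Gy_\theta/N+\rho^j$ for $j\ge2$, and $y_\theta=\theta^2Gm_\theta+\theta\rho^1$. For large $N$, (21) gives
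$$\|x^j\|_1\le C(1+\|y_\theta\|_1/N),\qquad \|y_\theta\|_1\le C(1+\|m_\theta\|_1).$$
All these paths are therefore bounded, uniformly in $N$ and $\theta$. Then (21) gives $\rho^j=O(\delta)$ for $j\ge2$ and $\rho^1=O(1/N)$. It follows that
$$m_\theta=\varphi+O(1/N),\qquad y_\theta=\theta^2G\varphi+O(1/N),\qquad F_z(x^1,z^1)=\theta Q\varphi+O(1/N).$$

Define $\psi\in H$ by $(\psi,\xi)_*=-\eta\langle Q\varphi,V\xi\rangle$ for all $\xi\in H$. By (20) and $N^{-2}\le\delta$, we have $\rho^1=\theta^3\psi/N+O(\delta)$. Substituting once more,
$$m_\theta=\nu\varphi+\frac{\theta^2}{N}G^2\varphi+O(\delta),\qquad y_\theta=\nu\theta^2G\varphi+\frac{\theta^4}{N}(G^3\varphi+\psi)+O(\delta). \tag{22}$$
By linearity of $F_z$,
$$\theta F_z(x^1,z^1)=F_z(y_\theta,\theta^2m_\theta)=D_\theta+O(\delta).$$
Here $D_\theta$ is a polynomial in $\theta$ of degree at most four, with coefficients bounded in $L^2$, and $D_\theta=\theta^2Q\varphi+O(1/N)$.

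#### 2) Imitation

Let $|\theta'-\theta|\le\delta$. By (22), both $\Delta y=y_{\theta'}-y_\theta$ and $\Delta m=m_{\theta'}-m_\theta$ are $O(\delta)$.

On the star with weight $\theta$, let the centre use the control that (2) associates with the state $y_{\theta'}/\theta$ and the field $\theta m_{\theta'}$. This state gives every leaf the field $y_{\theta'}/N$. Together with the leaf trajectories from the star with weight $\theta'$, it therefore solves the closed-loop system. By admissibility, it is the outcome of the deviation. Since $R^1_{\rm cl}\le\delta^2$,
$$F(y_{\theta'}/\theta,\theta m_{\theta'})-F(y_\theta/\theta,\theta m_\theta)\ge-\delta^2 .$$
Expanding the quadratic gives
$$(\rho^1,\Delta y/\theta)_*+\langle F_z(x^1,z^1),\theta\Delta m\rangle\ge-C\delta^2 .$$
We eliminate the first term by applying (20) with $\xi=\Delta y/\theta$. This yields
$$\langle D_\theta,\mu_{\theta'}-\mu_\theta\rangle\ge-C\delta^2,\qquad\text{where}\quad \mu_\theta=m_\theta-\frac{\nu\eta}{N}Vy_\theta. \tag{23}$$
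By (22),
$$\mu_\theta=\nu\varphi+\frac{\theta^2}{N}(G-\eta V)G\varphi+\epsilon_\theta,\qquad \epsilon_\theta=O(\delta).$$

#### 3) Summation

Divide $[\frac12,1]$ into $\lceil1/(2\delta)\rceil$ equal steps, and list the division points $\theta_k$ in increasing or in decreasing order. Sum (23) over consecutive points. The right sides add up to at least $-C\delta$.

Since $D_\theta$ is uniformly bounded and Lipschitz in $\theta$, summation by parts gives
$$\sum_k\langle D_{\theta_k},\epsilon_{\theta_{k+1}}-\epsilon_{\theta_k}\rangle=O(\delta).$$
No regularity of $\theta\mapsto\epsilon_\theta$ is needed here. With $\chi=\langle Q\varphi,(G-\eta V)G\varphi\rangle$, the remaining terms add up to
$$\frac1N\sum_k(\theta_{k+1}^2-\theta_k^2)\big(\theta_k^2\chi+O(1/N)\big)=\pm\frac{15\chi}{32N}+O(\delta),$$
where the sign is given by the order of summation. Using both orders, we obtain $|\chi|/N\le C\delta$.

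In (4), $\Gamma$ and $\varphi$ do not depend on $\eta$, while $B$ and $G$ are affine in $\eta$. So $\chi$ is a polynomial in $\eta$ of degree at most four. At $\eta=0$ it equals $\|\Gamma^{1/2}(I-\Gamma)\varphi\|^2$. This is positive, because $\varphi\ne0$ and $I-\Gamma=bVV^*\Gamma$ is injective. Hence $\chi\ne0$ except for at most four nonzero values of $\eta$, and then $1/N\le C\delta$. ∎

### B.2 Proof of Theorem 3(ii)

For $k=N/2$ and for $k=N/4$, take the disjoint union of $N/(2k)$ complete bipartite graphs $K_{k,k}$, with $w_{ij}=1/(4k)$ on the edges. The weights $a_{ij}$ are $\frac12$ and $1$, respectively. Let $x_0=(1,\dots,1)$.

Both graphs are vertex-transitive with row sums $\frac14$. By uniqueness, all agents on the first graph follow one path $x$ and see the field $x/4$. This path also solves the closed-loop system on the second graph, so it is the outcome there too.

Let $x^\circ$ solve $x^\circ=\varphi+Gx^\circ/4$. The common residual is $(I-G/4)(x-x^\circ)$, and $\frac14\notin\Sigma$. So (21) gives $x=x^\circ+O(1/N)$. Thus
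$$F_z(x,x/4)=D+O(1/N),\qquad D=B^*\Gamma(Bx^\circ/4-e).$$
We have $D\ne0$. Indeed, $B^*\Gamma$ is invertible because $V$ is a Volterra operator, and the continuous function $Bx^\circ/4-e$ equals $-\frac34$ at $t=0$.

On these graphs,
$$|w_i|^2=\frac1{16k},\qquad W_{-i}^2w_i=\frac{1-1/k}{16}\,w_i,\qquad w_i^\top W_{-i}w_i=0 .$$
Hence (15) becomes $S_i=S/k+O(N^{-2})$, where $S$ is the Volterra operator with kernel
$$\frac\eta{16}\exp(\alpha(t-s))\cosh\frac{\eta(t-s)}4 .$$
This kernel is smooth and nonzero on the diagonal. Differentiating the equation $S^*f=0$ and applying Gronwall's inequality shows that $S^*$ is injective. Since $H$ is dense in $L^2$, there is a fixed $\xi\in H$ with $\langle D,S\xi\rangle\ne0$.

The residual and $F_z$ are the same on both graphs. Subtracting the two instances of (20) therefore gives $(2/N)|\langle D,S\xi\rangle|\le C\delta$, as required. ∎

### B.3 Proof of Remark 3

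Let $\eta\ne0$, and take the graph with $k=N/2$ and the initial state from B.2. It coincides with its rank-two limit graphon, so $E_N=0$. For the eigenvalues $\lambda=\pm\frac14$, the equation for $P$ in A.1 is a standard control Riccati equation with positive weights. It is solvable on $[0,T]$, and $\Pi=(\pi-P)/\lambda$ solves (6).

The strategy of [7], computed from (6), gives every agent the path $x^\circ$, whose residual is zero. By (19), the open-loop deviation $t\xi$ changes the cost by
$$\frac{2t}{N}\langle D,S\xi\rangle+O(|t|N^{-2}+t^2).$$
A suitable $t$ of order $1/N$ lowers the cost by a positive multiple of $N^{-2}$ for large $N$.

If the other agents keep their feedback laws, the factor $\exp(\alpha(t-s))$ in the kernel of $S$ becomes $\exp\int_s^t(\alpha-b\pi)$. The kernel is still smooth and nonzero on the diagonal, so the same conclusion holds. ∎
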